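# Conjugate Gradient Viscosity Approximation beyond Monotonicity: Dimension-Free Bounds for Smoothly Perturbed Equilibrium and Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider variational inequalities on a ball of a real Hilbert space. The operator is the sum of a Lipschitz monotone mapping and a mapping $N$ that has a Lipschitz derivative but need not be monotone. Let $\omega(\delta)$ be the largest number of points in the doubled ball of which every two violate the monotonicity of $N$ by at least $\delta$. A deterministic conjugate gradient viscosity algorithm finds an $\varepsilon$-solution with $\mathrm{poly}(1/\varepsilon)\,\omega(\mathrm{poly}(\varepsilon))^3$ evaluations, whatever the dimension. In finite dimensions with Jacobian evaluations, the dependence on $\omega$ becomes linear, which is worst-case optimal for deterministic methods. Suppose next that the quadratic form of $N'(x)$ is at least $-\rho$ in all directions and at least $\mu$ on a subspace of codimension $k$, which may vary with $x$. If $\rho\le10^{-8}\mu/k$, a solution exists and $\varepsilon^{-O(k)}$ evaluations suffice. For $k\ge2$ and $\rho$ a large absolute multiple of $\mu/k$, approximate solutions may fail to exist and no deterministic dimension-free bound holds. We apply the results to generalized equilibrium problems and to nonmonotone selection among the common solutions of monotone split problems.

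## 1. Introduction

Throughout, $H=H_1$ and $H_2$ are real Hilbert spaces, and $C\subset H_1$ and $Q\subset H_2$ are nonempty, closed and convex. We write $\mathbb B(x,r)$ for a closed ball, $U$ for the closed unit ball of $H$, and $P_Y$ for the metric projection onto $Y$.

The generalized equilibrium problem (GEP) of Blum and Oettli [1] asks for $x\in C$ such that

$$F(x,y)+h(x,y)\ge0,\quad\forall y\in C.\tag{1}$$

The two bifunctions have different roles: $F$ is monotone, whereas $h$ has a continuity property and may be nonmonotone. In the split version of Kazmi and Rizvi [2], $x$ must solve the GEP for $(F_1,h_1)$ on $C$, and its image under a bounded linear operator $A$ must solve the GEP for $(F_2,h_2)$ on $Q$. Let $\Omega$ be the set of such points that also solve the variational inequality on $C$ for an inverse strongly monotone mapping $B$.

In 2018, Li, Che and Tan [3] studied the scheme

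$$\begin{aligned}u_n&=T_{r_n}^{(F_1,h_1)}\big(x_n+\xi A^*(T_{r_n}^{(F_2,h_2)}-I)Ax_n\big),\\ d_{n+1}&=(T_nu_n-u_n)/\alpha+\gamma_nd_n,\\ x_{n+1}&=\alpha_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nD)(u_n+\alpha d_{n+1}).\end{aligned}\tag{2}$$

Here $T_r^{(F_i,h_i)}$ are resolvents, $T_n$ is built from $P_C(I-\lambda_nB)$, $f$ is a contraction, and $D$ is strongly positive. They obtained strong convergence to the point $q\in\Omega$ with

$$\langle(D-\gamma f)q,y-q\rangle\ge0,\quad\forall y\in\Omega.\tag{3}$$

Their standing assumption allows nonmonotone $h_i$, but their theorem needs $h_1$, $h_2$ and $D-\gamma f$ all to be monotone. Its proof treats $\gamma_nd_n$ as a vanishing error and gives no bound on the work. Linear conjugate gradients [4], by contrast, remove a few bad eigenvalues at a cost independent of the dimension, without knowing the eigenvectors [5]. We ask whether a conjugate gradient method can deal with the nonmonotone part of an equilibrium problem in a similar way.

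Some restriction is necessary. General Lipschitz fixed point problems need exponentially many evaluations in the dimension [6], and in infinite dimensions they may have no approximate solution [7, 8]. Positive results cover nonexpansive mappings in fixed dimension [9], convex objectives with noninteracting scales [10], weak Minty conditions [11], and controlled expansion [12]. There are also approximation schemes for explicitly given quadratic programs with $k$ negative eigenvalues [13] and for games of rank $k$ [14]. Those schemes use a fixed exceptional subspace that is known from the input.

We study the problem of finding $x\in U$ with

$$\langle Gx,x-y\rangle\le\varepsilon,\quad\forall y\in U,\qquad G=M+N,\tag{4}$$

where $M$ is Lipschitz and monotone and $N$ has a Lipschitz derivative. Such a point is an *$\varepsilon$-solution*, and it is a *solution* when $\varepsilon=0$. Our results are as follows.

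1. Problem (4) can be hard only if there is a large set of points that *pairwise* violate the monotonicity of $N$. Theorem 9 bounds the number of evaluations by a polynomial in $1/\varepsilon$ and the size of the largest such set, at a polynomially small tolerance. The algorithm is given no structural information.
2. Suppose that $N$ has at most $k$ slow directions at each point, which may be unknown, variable and mildly nonmonotone. Theorems 12 and 17 determine, for $k\ge2$ and up to an absolute factor, how much nonmonotonicity is compatible with solvability and with deterministic dimension-free complexity.
3. Corollaries 13 and 14 treat a smooth nonmonotone $h$ in (1), for bounded $C$, and a smooth nonmonotone term in (3), for bounded $\Omega$. In the second case the problems defining $\Omega$ remain monotone.

We know of no earlier bound in terms of pairwise violations and no earlier threshold of this kind. Several ingredients are classical. Galerkin approximation underlies the existence theory of Brezis [15], homotopy methods go back to [16, 17], and a grid on the negative eigenspace was used by Vavasis [13]. Bounding the steps of a restricted equilibrium method by a combinatorial parameter is similar in spirit to [18].

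## 2. Preliminaries

This section fixes the hypotheses and collects four lemmas.

**Assumption 1.** A constant $L>0$ is known such that:

(i) $M:U\to H$ is monotone and $L$-Lipschitz, and $\|Mx\|\le L$ on $U$;

(ii) $N$ is Fréchet differentiable near $2U$, and on $2U$ we have $\|Nx\|\le L$, $\|N'(x)\|\le L$, and $N'$ is $L$-Lipschitz.

An *evaluation* returns $Mx$ or $Nx$ at one point. Only evaluations are counted, and arithmetic is exact.

**Definition 2.** Put $\Delta(x,y)=\langle Nx-Ny,x-y\rangle$, and let $\delta>0$. A set $X\subset2U$ is *$\delta$-antimonotone* if $\Delta(x,y)\le-\delta$ for all distinct $x,y\in X$. The supremum of the cardinalities of such sets is denoted by $\omega(\delta)$.

Let $k\ge1$, $\mu>0$ and $\rho\ge0$. We say that $N$ has *type $(k,\mu,\rho)$* if for each $x\in2U$ there is a subspace $H_x$ of codimension at most $k$ with

$$\langle N'(x)v,v\rangle\ge-\rho\|v\|^2\quad(v\in H),\qquad\langle N'(x)v,v\rangle\ge\mu\|v\|^2\quad(v\in H_x).\tag{5}$$

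Thus $N$ is monotone on $2U$ exactly when $\omega\equiv1$. A problem on $RU$ reduces to one on $U$ by passing to $x\mapsto RG(Rx)$. This preserves $\varepsilon$, $\omega$, $k$ and $\rho/\mu$.

**Lemma 3** (Browder [16]). *Let $Y$ be a nonempty compact convex subset of a Euclidean space, and let $\Phi:[a,b]\times Y\to Y$ be continuous. Then $\{(\alpha,x):\Phi(\alpha,x)=x\}$ has a connected subset that meets both $\{a\}\times Y$ and $\{b\}\times Y$.*

**Lemma 4.** *Let $S$ be $m$-strongly monotone and $\ell$-Lipschitz on a nonempty closed convex set $Y$. Then $P_Y(I-m\ell^{-2}S)$ is a contraction with factor $(1-m^2/\ell^2)^{1/2}$, and its fixed point $y^*$ is the unique solution of the variational inequality for $S$ on $Y$. If $x\in Y$ and $\langle v,y-x\rangle\ge0$ for all $y\in Y$, then*

$$\|x-y^*\|\le\|Sx-v\|/m.\tag{6}$$

*Proof.* The first assertion is standard. For the second,
$$m\|x-y^*\|^2\le\langle Sx-Sy^*,x-y^*\rangle\le\langle Sx-v,x-y^*\rangle.\qquad\square$$

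**Lemma 5** (see [19]). *Let $F:C\times C\to\mathbb R$ vanish on the diagonal and be monotone, upper hemicontinuous in the first variable, and convex and lower semicontinuous in the second. For $s>0$ and $z\in H$ there is a unique $x=T_s^Fz\in C$ with*

$$F(x,y)+s^{-1}\langle y-x,x-z\rangle\ge0,\quad\forall y\in C.\tag{7}$$

*The mapping $T_s^F$ is firmly nonexpansive, and its fixed points are the equilibria of $F$.*

**Lemma 6.** *Let $N$ be bounded on $U$ and have no infinite $\delta$-antimonotone set for any $\delta>0$. If $z_n\in U$ and $z_n\rightharpoonup z$, then $\liminf_n\langle Nz_n,z_n-z\rangle\ge0$.*

*Proof.* Otherwise, along a subsequence, $\langle Nz_n,z_n-z\rangle\to-\delta<0$ and $Nz_n\rightharpoonup w$. Then
$$\lim_n\Delta(z_m,z_n)=\langle Nz_m,z_m-z\rangle-\delta+\langle w,z-z_m\rangle,$$
which tends to $-2\delta$ as $m\to\infty$. An infinite $\delta$-antimonotone subsequence can therefore be chosen inductively. $\square$

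## 3. Main Results

We first describe the algorithm. Let $0<\varepsilon\le L$. After dividing $M$, $N$ and $\varepsilon$ by $L$, we may take $L=1$. Put

$$a=\frac\varepsilon3,\quad r=\frac a{24},\quad\tau=\frac{ar^2}4,\quad\sigma=\frac{a\tau}{200},\quad\delta=\frac{a\tau^2\sigma^2}4.\tag{8}$$

Let $\mathcal A$ be a grid of $O(1/\sigma)$ points in $[a,2]$ that contains both endpoints and has mesh at most $\sigma$. Write $G_\alpha=G+\alpha I$, where $\alpha\in[a,2]$ is the viscosity parameter. For a finite-dimensional subspace $V$ and $x\in U\cap V$, define

$$\operatorname{gap}_V(x,\alpha)=\max_{y\in U\cap V}\langle G_\alpha x,x-y\rangle=\langle G_\alpha x,x\rangle+\|P_VG_\alpha x\|.$$

Since $G_\alpha$ is $4$-Lipschitz and bounded by $4$ on $U$,

$$|\operatorname{gap}_V(x,\alpha)-\operatorname{gap}_V(x',\alpha')|\le12\|x-x'\|+2|\alpha-\alpha'|.\tag{9}$$

Without monotonicity, the viscosity path may fold and branch. The following routine explores it with a list of labeled points, called nodes. A set is *$\sigma$-separated* if its distinct points are at distance at least $\sigma$.

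**Algorithm 7** (viscosity search in $V$).

(a) Compute a point of $U\cap V$ within $\sigma$ of the solution of the variational inequality for $P_VG_2$ on $U\cap V$. Make it the first node, with label $2$.

(b) Take an unprocessed node $u$. Compute a linear map $J:V\to V$ with $\|J-P_VN'(u)|_V\|\le a/8$. Let $E$ be the span of the eigenvectors of $(J+J^*)/2$ with eigenvalues below $-a/2$. Choose a maximal $\sigma$-separated subset $W_u$ of $(u+E)\cap\mathbb B(u,3r)$.

(c) Put $Y_u=U\cap V\cap\mathbb B(u,3r)$. For each $(\alpha,w)\in\mathcal A\times W_u$, compute $z\in Y_u$ within $\sigma$ of the solution of the variational inequality on $Y_u$ for

$$S_{\alpha,w}x=P_VG_\alpha x+2P_E(x-w).\tag{10}$$

Discard $z$ if $\operatorname{gap}_V(z,\alpha)>\tau$. Otherwise, return $z$ if $\alpha=a$. If $\alpha>a$, make $z$ a node with label $\alpha$, provided that its distance from every existing node is at least $r$.

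(d) Mark $u$ as processed and go to (b).

**Algorithm 8** (conjugate gradient viscosity algorithm). Set $V_0=\{0\}$ and $x_0=0$. Given $V_n$ and $x_n$, put

$$g_n=G_ax_n,\qquad d_{n+1}=-g_n+P_{V_n}g_n.\tag{11}$$

If $\|d_{n+1}\|\le a$, return $x_n$. Otherwise set $V_{n+1}=V_n+\mathbb Rd_{n+1}$, and let $x_{n+1}$ be the output of Algorithm 7 in $V_{n+1}$.

The new direction is the negative residual plus a combination of all earlier directions. If $G$ is affine with a positive self-adjoint linear part, the constraint is inactive, and the subproblems are solved exactly, then the $x_n$ are the classical conjugate gradient iterates for $G_a$.

**Theorem 9.** *There are absolute constants $c_0,K_0>0$ with the following property. Let Assumption 1 hold, let $0<\varepsilon\le L$, and put*
$$\delta=c_0L(\varepsilon/L)^{15},\qquad\omega=\omega(\delta).$$

*(i) If there is no infinite $\delta$-antimonotone set, Algorithm 8 returns an $\varepsilon$-solution of (4). It uses at most $K_0(L/\varepsilon)^{17}\omega^3$ evaluations.*

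*(ii) If $H$ is finite-dimensional and $N'(x)$ can also be evaluated at unit cost, Algorithm 7 with $V=H$ returns an $\varepsilon$-solution after at most $K_0(L/\varepsilon)^{11}\omega$ evaluations.*

*Proof.* Normalize $L=1$. The number $\delta$ in (8) is then an absolute multiple of $\varepsilon^{15}$, and this defines $c_0$.

*Step 1 (the subproblems are strongly monotone).* The mapping in (a) is $1$-strongly monotone. In (b), forward differences of length $r/\sqrt{\dim V}$ along an orthonormal basis give $J$ with error at most $r/2\le a/8$. This takes $\dim V+1$ evaluations. Since $3r=a/8$,

$$\|J-P_VN'(x)|_V\|\le a/4,\quad\forall x\in\mathbb B(u,3r).\tag{12}$$

Because $\|J\|\le2$, the choice of $E$ gives
$$\langle Jv,v\rangle+2\|P_Ev\|^2\ge-\tfrac a2\|v\|^2,\quad\forall v\in V.$$
Hence $S_{\alpha,w}$ is $(a/4)$-strongly monotone and $6$-Lipschitz on $Y_u$. By Lemma 4, each variational inequality in Algorithm 7 costs $O(a^{-2}\log(1/\sigma))=O(\varepsilon^{-3})$ evaluations.

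*Step 2 (no solution near a processed node is missed).* Suppose that $\operatorname{gap}_V(x,\alpha')=0$ and $\|x-u\|\le3r$. Choose $\alpha\in\mathcal A$ with $|\alpha-\alpha'|\le\sigma$, taking $\alpha=a$ if $\alpha'=a$. By maximality, some $w\in W_u$ is within $\sigma$ of $u+P_E(x-u)$. Then
$$\|S_{\alpha,w}x-P_VG_{\alpha'}x\|\le3\sigma.$$
Apply (6) on $Y_u$ with $v=P_VG_{\alpha'}x$, and then apply (9). The point $z$ computed for $(\alpha,w)$ satisfies

$$\|z-x\|\le13\sigma/a\le r,\qquad\operatorname{gap}_V(z,\alpha)\le158\sigma/a\le\tau.\tag{13}$$

*Step 3 (Algorithm 7 returns a point).* The nodes are $r$-separated in a compact set, so there are finitely many. Suppose that all of them are processed without a return. Apply Lemma 3 to
$$(\alpha,x)\mapsto P_{U\cap V}(x-P_VG_\alpha x).$$
It gives a connected set $Z$ of pairs with zero gap that meets the levels $\alpha=a$ and $\alpha=2$.

Let $Z_0$ consist of those $(\alpha,x)\in Z$ for which $x$ is within $2r$ of a node. This set is closed in $Z$. It is nonempty by (a), because the solution at level $2$ is unique.

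If $(\alpha,x)\in Z$ and $x$ is at distance less than $3r$ from a node, the point $z$ in (13) is not discarded. It either becomes a node or lies within $r$ of one, so $(\alpha,x)\in Z_0$. Thus $Z_0$ is also open in $Z$, and $Z_0=Z$. Step 2 at a point of $Z$ with $\alpha=a$ now forces a return, a contradiction.

*Step 4 (the cost of Algorithm 7).* Each node $u$ with label $\alpha$ satisfies $\operatorname{gap}_V(u,\alpha)\le\tau$. For the first node this follows from (9). If distinct nodes $u,u'$ have the same label, adding their gap inequalities and using the monotonicity of $M$ gives

$$\Delta(u,u')\le2\tau-ar^2=-2\tau.\tag{14}$$

Fix a label. Consider all points $u+\tau(w-u)$, where $u$ is a node with that label taken in (b) and $w\in W_u$. We claim that they form a $\delta$-antimonotone set.

Two points belonging to the same node differ by a vector $v\in E$ with $\|v\|\ge\tau\sigma$. By (12), their value of $\Delta$ is at most $-(a/4)\|v\|^2\le-\delta$.

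For points belonging to different nodes, note that moving both arguments of $\Delta$ by at most $t$ within $2U$ changes its value by at most $12t$. By (14), their value of $\Delta$ is at most $-2\tau+36r\tau\le-\tau\le-\delta$. This proves the claim.

Consequently,
$$\sum_u|W_u|\le|\mathcal A|\,\omega=O(\varepsilon^{-4}\omega),$$
and the number of nodes taken in (b) obeys the same bound. By Step 1, Algorithm 7 uses

$$O\big(\varepsilon^{-11}\omega+\varepsilon^{-4}\omega\dim V\big)\tag{15}$$

evaluations. The second term disappears when $N'$ is available. For $V=H$, the returned point satisfies (4) with error at most $\tau+a\le\varepsilon$. This proves (ii).

*Step 5 (the number of conjugate gradient steps).* Let $i<j$ be indices at which Algorithm 8 does not stop. Since $g_i\in V_j$,
$$\|g_j-g_i\|\ge\|d_{j+1}\|>a.$$
As $G_a$ is $3$-Lipschitz, $\|x_j-x_i\|\ge a/3\ge r$. Test the gap inequality at step $j$ with $x_i$, and the one at step $i$ with $P_{V_i}x_j$. This gives
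$$\langle g_j,x_j-x_i\rangle\le\tau,\qquad\langle g_i,x_i-x_j\rangle\le\tau+\langle d_{i+1},x_j\rangle.$$
Adding these and using the monotonicity of $M$, we obtain

$$\Delta(x_i,x_j)\le-2\tau+\langle d_{i+1},x_j\rangle.\tag{16}$$

The directions are pairwise orthogonal and have norm at most $3$. By Bessel's inequality, for each $j$ there are at most $9/\tau^2$ indices $i<j$ with $\langle d_{i+1},x_j\rangle>\tau$. Color the nonstopping indices in increasing order, giving $j$ a color different from those of these indices. At most $1+9/\tau^2$ colors are needed.

By (16), the iterates of each color form a $\delta$-antimonotone set. Hence the algorithm stops if no such set is infinite. The number of steps, and the dimension of every $V_n$, is $O(\varepsilon^{-6}\omega)$. Together with (15), this gives $O(\varepsilon^{-17}\omega^3)$ evaluations.

*Step 6 (the output is an $\varepsilon$-solution).* At termination, every $y\in U$ satisfies
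$$\begin{aligned}\langle Gx_n,x_n-y\rangle&=\langle g_n,x_n-P_{V_n}y\rangle+\langle d_{n+1},y\rangle-a\langle x_n,x_n-y\rangle\\&\le\tau+a+a\le\varepsilon.\qquad\square\end{aligned}$$

A strongly monotone term turns these approximate solutions into strongly convergent subsequences.

**Theorem 10.** *Let $T:U\to H$ be nonexpansive with $\operatorname{Fix}(T)\ne\emptyset$, and let $\Theta:U\to H$ be Lipschitz and strongly monotone. Let $N$ satisfy Assumption 1(ii) and have no infinite $\delta$-antimonotone set for any $\delta>0$. Let $z_n$ be the output of Algorithm 8 for $M=\Theta+n(I-T)$ and $\varepsilon=1/n$.*

*Then $\{z_n\}$ is relatively compact, and every cluster point $q$ lies in $\operatorname{Fix}(T)$ and satisfies*

$$\langle(\Theta+N)q,p-q\rangle\ge0,\quad\forall p\in\operatorname{Fix}(T).\tag{17}$$

*Computing $z_n$ takes $O(n^{34})\,\omega(cn^{-29})^3$ evaluations. The constants depend only on the bounds and Lipschitz constants of $\Theta$, $N$ and $N'$.*

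*Proof.* Theorem 9 applies with a constant $L$ of order $n$, which gives the cost. For $p\in\operatorname{Fix}(T)$ we have $\langle z-Tz,z-p\rangle\ge\frac12\|z-Tz\|^2$. Therefore

$$\langle(\Theta+N)z_n,z_n-p\rangle+\frac n2\|z_n-Tz_n\|^2\le\frac1n.\tag{18}$$

In particular, $\|z_n-Tz_n\|\to0$. Let a subsequence converge weakly to $q$. Demiclosedness of $I-T$ gives $q\in\operatorname{Fix}(T)$. If $m$ is the modulus of strong monotonicity of $\Theta$, then (18) yields
$$m\|z_n-q\|^2\le\frac1n-\langle Nz_n,z_n-q\rangle-\langle\Theta q,z_n-q\rangle.$$
By Lemma 6, the subsequence converges strongly. Passing to the limit in (18) proves (17). $\square$

We next bound $\omega$ from the pointwise condition (5). No relation among the subspaces $H_x$ is assumed. The last step uses the familiar principle that flatness at every scale bounds covering numbers; compare [20].

**Lemma 11.** *Let $N$ satisfy Assumption 1(ii) and have type $(k,\mu,\rho)$ with $\rho\le3\cdot10^{-8}\mu/k$. Then*

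$$\omega(\delta)\le(1+4\mu/\delta)^{10k},\quad\forall\delta>0.\tag{19}$$

*Proof.* Let $X$ be $\delta$-antimonotone, and fix $x_0\in X$ and $s>0$. Put $l=6k$. We first show that there are no points $x_1,\dots,x_l\in X\cap\mathbb B(x_0,s)$ whose differences $v_i=x_i-x_0$ satisfy

$$\operatorname{dist}\big(v_i,\operatorname{span}\{v_1,\dots,v_{i-1}\}\big)\ge s/8,\quad1\le i\le l.\tag{20}$$

Suppose that such points exist.

*Step 1 (an upper bound in their convex hull).* The mapping $\widetilde N=N+\rho I$ is monotone. Put $R_{ij}=\langle\widetilde Nx_i,x_i-x_j\rangle$ for $0\le i,j\le l$. Since $X$ is antimonotone, $0\le R_{ij}+R_{ji}\le4\rho s^2$. Hence
$$|\xi^{\mathsf T}R\xi|\le2\rho s^2\|\xi\|_1^2,\quad\forall\xi\in\mathbb R^{l+1}.$$
Write $x(p)=\sum p_ix_i$. For probability vectors $p$ and $q$, monotonicity gives

$$\langle\widetilde Nx(q),x(p)-x(q)\rangle\le\sum_ip_i\langle\widetilde Nx_i,x_i-x(q)\rangle=p^{\mathsf T}Rq.\tag{21}$$

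Let $\bar p=(\frac12,\frac1{2l},\dots,\frac1{2l})$, $\bar x=x(\bar p)$ and $b=1/(4l)$. Take $\xi_1,\dots,\xi_l$ independent and uniform on $[-b,b]$, and put
$$\xi_0=-\sum_{i\ge1}\xi_i,\qquad d=\sum_{i\ge1}\xi_iv_i.$$
Then $\|\xi\|_1\le1/2$, and $\bar p\pm\xi$ and $\bar p\pm2\xi$ are probability vectors. Add (21) for the two pairs $(p,q)=(\bar p\pm2\xi,\bar p\pm\xi)$ to obtain
$$\langle\widetilde N(\bar x+d)-\widetilde N(\bar x-d),d\rangle\le2\bar p^{\mathsf T}R\bar p+4\xi^{\mathsf T}R\xi\le6\rho s^2.$$
Put $t_i=(b^2-\xi_i^2)/2$. Symmetry and integration by parts in each $\xi_i$ give

$$\mathbb E\sum_{i=1}^lt_i\langle\widetilde N'(\bar x+d)v_i,v_i\rangle=\mathbb E\langle\widetilde N(\bar x+d),d\rangle\le3\rho s^2.\tag{22}$$

*Step 2 (a lower bound for the same quantity).* Fix $d$. On the span of the $v_i$, the quadratic form of $\widetilde N'(\bar x+d)$ is nonnegative and has at most $k$ eigenvalues below $\mu$. It is therefore at least $\mu\operatorname{dist}(\cdot,E)^2$ for some subspace $E$ of dimension at most $k$.

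Fewer than $2k$ of the $v_i$ have distance less than $s/128$ from $E$. Indeed, suppose that $2k$ of them do, and form the matrix with these columns. By (20), the product of its singular values is at least $(s/8)^{2k}$. The squares of the largest $k$ singular values sum to at most $2ks^2$. By the Eckart–Young theorem, the squares of the other $k$ sum to less than $2k(s/128)^2$. The arithmetic–geometric mean inequality then makes the product less than $(2s^2/128)^k=(s/8)^{2k}$, a contradiction.

Since $0\le t_i\le b^2/2$ and $\mathbb Et_i=b^2/3$, the left side of (22) is at least
$$\mu\Big(\frac s{128}\Big)^2\Big(\frac{lb^2}3-kb^2\Big)=\frac{\mu s^2}{128^2\cdot576\,k}.$$
This forces $\rho>3.5\cdot10^{-8}\mu/k$, contrary to the hypothesis.

*Step 3 (counting).* Greedy selection now shows that $X\cap\mathbb B(x_0,s)$ lies within $s/8$ of an affine subspace through $x_0$ of dimension less than $6k$. Any $(s/2)$-separated subset projects onto an $(s/4)$-separated set in a ball of radius $s$ in that subspace. By volume, it has at most $9^{6k}\le4^{10k}$ points. Hence $X\cap\mathbb B(x_0,s)$ is covered by $4^{10k}$ balls of radius $s/2$ centered in $X$.

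Starting from $s=4$, we cover $X$ by $4^{10kj}$ such balls of radius $4\cdot2^{-j}$. Distinct points of $X$ satisfy $\rho\|x-y\|^2\ge\delta$, and $16\rho<\mu$. So each ball contains only one point of $X$ once $4^j\ge\mu/\delta$. The least such $j\ge0$ gives (19). $\square$

**Theorem 12.** *Let Assumption 1 hold, and let $N$ have type $(k,\mu,\rho)$ with $\mu\le L$ and*

$$\rho\le10^{-8}\mu/k.\tag{23}$$

*Then (4) has a solution. For $0<\varepsilon\le L$, Algorithm 8 finds an $\varepsilon$-solution with $(2L/\varepsilon)^{O(k)}$ evaluations, where the implied constant is absolute.*

*Proof.* The bound follows from Theorem 9 and Lemma 11. For existence, put $\rho'=10^{-8}\mu/k$. The mapping $N-\rho'I$ has type $(k,\mu-\rho',\rho+\rho')$, so Lemma 11 applies to it. Use Theorem 10 with this mapping, $\Theta=M+\rho'I$ and $T=I$. $\square$

## 4. Consequent Results

We now return to the problems of the introduction, beginning with a nonmonotone $h$ in (1).

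**Corollary 13.** *Let $C\subset U$, and let $F$ satisfy the hypotheses of Lemma 5. Let $h:2U\times2U\to\mathbb R$ vanish on the diagonal, and suppose that $Nx$ is a subgradient of $h(x,\cdot)$ at $x$, where $N$ satisfies Assumption 1(ii). Let $0<\varepsilon\le L$ and $\delta=cL(\varepsilon/L)^{29}$, with a suitable absolute constant $c>0$. If $\omega(\delta)<\infty$, one can compute $x\in C$ with*

$$F(x,y)+h(x,y)\ge-\varepsilon,\quad\forall y\in C,\tag{24}$$

*using $O((L/\varepsilon)^{34}\omega(\delta)^3)$ evaluations of $N$ and of a resolvent of $F$. The number $\omega(\delta)$ is finite whenever $h$ is jointly weakly upper semicontinuous.*

*Proof.* Put $s=\varepsilon/(5L^2)$ and $M=(I-T_s^F)/s$. Assumption 1 holds with constant $2/s$. Let $z$ be the $(\varepsilon/2)$-solution from Theorem 9, and let $x=T_s^Fz$. For $y\in C$, (7) gives
$$F(x,y)\ge\langle Mz,y-z\rangle+\|z-x\|^2/s.$$
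Moreover,
$$h(x,y)\ge\langle Nx,y-x\rangle\ge\langle Nz,y-z\rangle-3L\|z-x\|.$$
The sum is at least $-\varepsilon/2-9L^2s/4\ge-\varepsilon$.

For the last assertion, weak compactness covers $2U$ by finitely many relatively weakly open sets $O$ with $h<\delta/2$ on $O\times O$. Since $\Delta(x,y)\ge-h(x,y)-h(y,x)$, each contains at most one point of a $\delta$-antimonotone set. $\square$

For the split problem, suppose that $F_i+h_i$ satisfies the hypotheses of Lemma 5 for $i=1,2$. Let $B$ be $\beta$-inverse strongly monotone, and let $0<\lambda<2\beta$, $0<\xi\|A\|^2<1$ and $s>0$. Put
$$T=P_C(I-\lambda B)\,T_s^{F_1+h_1}\big(I+\xi A^*(T_s^{F_2+h_2}-I)A\big).$$
The three factors are averaged. If $\Omega\ne\emptyset$, then $T$ is nonexpansive and $\operatorname{Fix}(T)=\Omega$; see [3, Lemmas 10 and 11 and inequality (46)]. Theorem 10 therefore gives the following.

**Corollary 14.** *Assume that $\emptyset\ne\Omega\subset U$ and that $D-\gamma f$ is Lipschitz and strongly monotone. Let $N$ be as in Theorem 10. Then there is $q\in\Omega$ with*
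$$\langle(D-\gamma f+N)q,y-q\rangle\ge0,\quad\forall y\in\Omega.$$
*The sequence of Theorem 10, with $\Theta=D-\gamma f$, converges in distance to the set of such points and has the cost stated there. It converges strongly if that set is a singleton. For $N=0$, its limit is the solution of (3).*

The next corollary allows nonmonotonicity of any size, provided that it is controlled by $k$ possibly nonlinear aggregates. The algorithm has no access to them.

**Corollary 15.** *Let Assumption 1 hold. Suppose that some mapping $\varphi:2U\to\mathbb R^k$ with $\|\varphi\|\le L$ satisfies*
$$\Delta(x,y)\ge-\|\varphi(x)-\varphi(y)\|,\quad\forall x,y\in2U.$$
*Then, for $0<\varepsilon\le L$, Algorithm 8 finds an $\varepsilon$-solution with $(2L/\varepsilon)^{O(k)}$ evaluations.*

*Proof.* The image of a $\delta$-antimonotone set under $\varphi$ is $\delta$-separated, so $\omega(\delta)\le(1+2L/\delta)^k$. $\square$

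Finally, Theorem 12 gives a fixed point theorem for mappings that need be neither compact nor nonexpansive.

**Corollary 16.** *Let $S(U)\subset U$, let $I-S$ satisfy Assumption 1(ii), and let $0<\mu\le\min\{1,L\}$. Suppose that, for each $x\in2U$,*
$$\|S'(x)\|\le1+10^{-8}\mu/k,$$
*and that $S'(x)$ has norm at most $1-\mu$ on some subspace of codimension at most $k$. Then $S$ has a fixed point in $U$. For $0<\varepsilon\le L$, a point with $\|x-Sx\|^2\le\varepsilon$ can be found with $(2L/\varepsilon)^{O(k)}$ evaluations.*

*Proof.* Apply Theorem 12 with $M=0$ and $N=I-S$, and take $y=Sx$ in (4). $\square$

## 5. Examples and Lower Bounds

The examples in this section are analytical. They show that the order $\mu/k$ in (23) and the linear dependence in Theorem 9(ii) cannot be improved. Example 1 is related to the fixed-point-free mappings of [6–8] and to Knill's cone [21]. What we need in addition is smoothness together with a derivative of rank at most two.

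Let $n\in\{1,2,\dots,\infty\}$, let $(e_j)_{0\le j<n+2}$ be orthonormal, and put $p_j=e_j+e_{j+1}$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

**Example 1.** Define
$$\pi(t)=p_0+\sum_{0\le j<n}\chi(t-j)(p_{j+1}-p_j),\qquad b_j(x)=\chi\big(4-5\|x-p_j\|^2\big).$$
Thus $b_j=1$ when $\|x-p_j\|^2\le0.6$, and $b_j=0$ when $\|x-p_j\|^2\ge0.8$. Since $\|p_i-p_j\|=2$ for $|i-j|\ge2$, near any point at most two of the $b_j$ are nonzero, and their indices are consecutive.

Put $b=\sum b_j$ and, where $b>0$, put $\phi=\sum jb_j/b$. Set $\Psi=p_0$ where $b\le1/4$, and elsewhere set

$$\Psi=p_0+\chi(4b-1)\Big[\pi\big(\phi-2+4\chi(2b-1)\big)-p_0\Big].\tag{25}$$

Locally, $\Psi$ is a smooth function of two consecutive $b_j$. Hence $\operatorname{rank}\Psi'\le2$, and its first two derivatives are bounded by an absolute constant $K_1$. Its values lie in the triangles $\operatorname{conv}\{p_0,p_j,p_{j+1}\}$. Each value therefore has at most five nonzero coordinates, which are positive and sum to $2$.

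We claim that

$$\|x-\Psi x\|\le1/15\quad\Longrightarrow\quad n<\infty\ \text{ and }\ \Psi x=p_n.\tag{26}$$

Suppose that the left side holds. If $\Psi x$ is not on the curve $\pi$, then $1/4<b(x)<1/2$ and $\phi(x)>2$. Choose $j\ge\phi(x)$ with $b_j(x)>0$. By (25), $\Psi x\in\operatorname{conv}\{p_0,\dots,p_{j-2}\}$, which is orthogonal to $p_j$. Thus $\|\Psi x-p_j\|\ge\sqrt2$, while $\|x-p_j\|<1$. This is a contradiction.

Hence $\Psi x$ lies on the curve, within $1/\sqrt2$ of a vertex. Since $(1/\sqrt2+1/15)^2<0.6$, every such vertex $p_j$ has $b_j(x)=1$. It follows that $b(x)\ge1$ and $\Psi x=\pi(\phi(x)+2)$.

If $\phi(x)+2<n$, the nearer endpoint $p_j$ of the segment containing this point has $j>\phi(x)+1$. But $b_j(x)=1$ forces $|j-\phi(x)|\le1$. So $\phi(x)+2\ge n$, which proves (26).

**Example 2.** We construct a monotone mapping that has few slow directions and is small on the range of $\Psi$.

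Let $m\ge1$ be an integer and $\theta=1/m$. Let $\psi\in C^2(\mathbb R)$ vanish on $(-\infty,0]$, with $\psi''(t)=\min\{1,t/(2\theta)\}$ for $t\ge0$. Then $\psi(\theta)=\theta^2/12$, and $0\le t-\psi'(t)\le\theta$ for $t\ge0$. Put
$$\Phi_j(x)=3j\theta+\sum_i\psi(\langle x,e_i\rangle-j\theta),\quad0\le j\le4m.$$

Let $\Lambda$ be the convolution of the minimum function on $\mathbb R^{4m+1}$ with a smooth probability density supported in $[-\theta/4,\theta/4]^{4m+1}$. It is smooth and concave, and its gradient is a probability vector. Moreover, $\partial_j\Lambda(y)=0$ if $y_j>\min_iy_i+\theta/2$. Define
$$\Phi=\Lambda(\Phi_0,\dots,\Phi_{4m}),\qquad S=I-\nabla\Phi.$$
On $4U$, the mappings $S$ and $S'$ are bounded and Lipschitz, with constants depending only on $m$.

Fix $x\in4U$, and let $j$ be the least index with $\partial_j\Lambda>0$ at the corresponding point. Since $\Lambda$ is concave and $\psi''$ is nondecreasing,
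$$\nabla^2\Phi(x)\preceq\nabla^2\Phi_j(x)\preceq I.$$
Thus $S$ is monotone on $4U$.

If $j=4m$, then $\nabla^2\Phi_j(x)=0$. Otherwise $\Phi_j(x)-\Phi_{j+1}(x)\le\theta/2$. Each coordinate exceeding $(j+1)\theta$ contributes at least $\theta^2/12$ to $\Phi_j(x)-\Phi_{j+1}(x)+3\theta$, so there are at most $42m$ such coordinates. All other diagonal entries of $\nabla^2\Phi_j(x)$ are at most $1/2$. Therefore

$$\langle S'(x)v,v\rangle\ge\tfrac12\|v\|^2\quad\text{on a subspace of codimension at most }42m.\tag{27}$$

If $y$ is a value of $\Psi$, convexity of $\psi$ gives $\Phi_j(y)-\Phi_0(y)\ge3j\theta-2j\theta=j\theta$. Hence $\nabla\Phi(y)=\nabla\Phi_0(y)$, and

$$\|Sy\|\le\sqrt5\,\theta.\tag{28}$$

**Theorem 17.** *There is an absolute constant $K$ with the following property. For each $k\ge2$ there are $L,\mu,\varepsilon>0$, depending only on $k$, such that these statements hold with $M=0$.*

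*(i) In $\ell^2$, some $N$ of type $(k,\mu,K\mu/k)$ satisfies Assumption 1(ii), but (4) has no $\varepsilon$-solution.*

*(ii) Let $q\ge1$. Every deterministic algorithm in $\mathbb R^{3q+3}$ that evaluates $N$ and $N'$ at no more than $q$ points fails to return an $\varepsilon$-solution for some $N$ of that type satisfying Assumption 1(ii).*

*(iii) For $k=2$, the mapping in (ii) can be chosen with $\omega(\delta)\le18q/\delta$ for all $0<\delta\le1$.*

*Proof.* We work on the ball $2U$, which contains the range of $\Psi$, and verify the derivative conditions on $4U$. The rescaling in Section 2 then gives the stated form.

*Step 1 (the mappings).* For $2\le k<44$, take $N=I-\Psi$. It has type $(2,1,K_1)$, and $\langle Nx,x-\Psi x\rangle=\|x-\Psi x\|^2$.

For $k\ge44$, take $m=\lfloor k/44\rfloor$ and
$$N=S+70\theta(I-\Psi).$$
By (27) and $\operatorname{rank}\Psi'\le2$, it has type $(k,1/2,70K_1\theta)$, and $\theta\le88/k$. Write $t=\|x-\Psi x\|$. Monotonicity of $S$ and (28) give
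$$\langle Nx,x-\Psi x\rangle\ge70\theta t^2-\sqrt5\,\theta t,$$
which exceeds $\theta/7$ when $t>1/15$.

In both cases there is therefore $\varepsilon>0$, depending only on $k$, such that every $\varepsilon$-solution satisfies $\|x-\Psi x\|\le1/15$. Taking $n=\infty$ in (26) proves (i).

*Step 2 (hiding the last vertex).* We use the resisting oracle of Nemirovski and Yudin [22]. Flat functions also hide directions from derivative oracles in [23].

Take $n=2q$. Let $x_1,\dots,x_q$ be the queries and $x_{q+1}$ the output. After $x_t$ is announced, choose $e_{2t-2}$ and $e_{2t-1}$ orthonormal, and orthogonal to $x_1,\dots,x_t$ and to the previously chosen $e_i$. Dimension $3q+3$ suffices for this.

Then $x_t\perp e_i$ for all $i\ge2t-2$, so $b_j$ vanishes near $x_t$ for $j\ge2t-3$. By (25), the values $\Psi(x_t)$ and $\Psi'(x_t)$ are determined by $e_0,\dots,e_{2t-1}$. The same holds for $S$ and $S'$, because $\psi$, $\psi'$ and $\psi''$ vanish on $(-\infty,0]$. All answers are thus consistent with the final mapping.

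The output is orthogonal to $p_n$. By (26) and Step 1, it is not an $\varepsilon$-solution. This proves (ii).

*Step 3 (the antimonotone sets).* For $N=I-\Psi$,
$$\Delta(x,y)\ge-\tfrac14\|\Psi x-\Psi y\|^2.$$
So $\Psi$ maps a $\delta$-antimonotone set injectively onto a $2\sqrt\delta$-separated set. Each of the $2q$ triangles containing its range has diameter at most $2$, and holds at most $(1+2/\sqrt\delta)^2\le9/\delta$ such points. This proves (iii). $\square$

**Remark 18.** The exponent in Theorem 12 must grow linearly with $k$. For $k\ge3$, finding a point with residual at most $t$ for self-mappings of a $k$-dimensional cube, with a suitable fixed Lipschitz constant, needs at least $c_kt^{2-k}$ deterministic evaluations for small $t$ [6].

Place the cube in $U\subset\mathbb R^k$, and extend such a mapping by projection. Replace it by a smooth partition-of-unity interpolant $g$ on a grid whose mesh is a small multiple of $t$. Each value of $g$ uses $O_k(1)$ original values, $\|g'\|=O_k(1)$, and $g'$ is $O_k(1/t)$-Lipschitz. A small multiple of $I-g$, depending only on $k$, has type $(k,1,10^{-8}/k)$. Taking $\varepsilon$ of order $t^2$ gives the lower bound $c_k'(L/\varepsilon)^{(k-2)/3}$ for this family.

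## 6. Conclusion

For smooth perturbations of Lipschitz monotone variational inequalities on a ball, the size of the largest antimonotone set gives a dimension-free complexity bound. Orthogonality of the residuals bounds the number of conjugate gradient steps, and the same parameter bounds the search along the viscosity path. With $k\ge2$ slow directions at each point, the threshold for both solvability and deterministic dimension-free complexity has order $\mu/k$.

The algorithm stores all its directions, and its polynomial exponents are large, so we claim no practical efficiency. It remains open whether the cubic dependence on $\omega$ can be made linear without derivative evaluations. It is also open whether a polynomial bound holds when $N$ is only Lipschitz.
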